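# Lower bounds for eigenvalue superposition expansions of Toeplitz matrix-sequences with smooth simple-loop symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** For even simple-loop symbols $f,g$ and $h=\frac1{n+1}$, Bogoya and Serra-Capizzano expanded the eigenvalues of $T_n(f+hg)$ and $T_n(f+h^hg)$, and compared those of $T_n(f+g)$ with the sums $\lambda_j(T_n(f))+\lambda_j(T_n(g))$. We study how far these results can be improved for non-proportional $C^\infty$ symbols.

For bounded weights $\beta_n\ge0$, the eigenvalues of $T_n(f+\beta_ng)$ have an expansion with finitely many fixed continuous coefficient functions and error $O(h^{1+\epsilon})$, for some $\epsilon>0$, if and only if $\beta_n$ approaches a finite set at a polynomial rate. The criterion extends to any fixed number of linearly independent cosine polynomials, provided that the combination stays in a compact set of simple-loop symbols.

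The error made by adding the eigenvalues has exact order $h$ on the whole spectrum. On a fixed window of the spectrum it is never $o(h^4)$, and it is never $o(h^2)$ if one symbol is analytic. On every window away from the spectral edges we construct a pair with error of order $h^3$, and a pair with one banded summand and error of order $h^2$.

**MSC Classes**: Primary 15B05, 47B35. Secondary 15A18, 41A60, 65F15.

## 1 Introduction and Preliminaries

Subsection 1.1 fixes the notation and recalls the simple-loop expansion. Subsection 1.2 describes our two questions and the related literature. The results are stated in Section 2 and proved in Section 3. Section 4 treats an explicit example, and Section 5 lists what remains open.

### 1.1 Preliminaries

Let $T_n(f)=[\hat f_{i-j}]_{i,j=1}^n$ be the Toeplitz matrix generated by a real symbol $f$, with eigenvalues $\lambda_j(T_n(f))$ in nondecreasing order. Put $h=\frac1{n+1}$ and $d_{j,n}=\pi jh$.

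By $\mathrm{SL}$ we denote the class of even, $2\pi$-periodic $C^\infty$ functions with $f(0)=0$, $f'>0$ on $(0,\pi)$, and $f''(0)>0>f''(\pi)$. Throughout, $s\in[0,\pi]$ and $x\in[-1,1]$ are related by $x=-\cos s$, and we write $f(s)=\tilde f(x)$. Then $f\in\mathrm{SL}$ exactly when $\tilde f\in C^\infty[-1,1]$, $\tilde f(-1)=0$, and $\tilde f'>0$ on $[-1,1]$. In that case the divided difference
$$\tilde f[x,y]=\frac{\tilde f(y)-\tilde f(x)}{y-x}$$
is smooth and positive.

Let $d\omega(y)=dy/(\pi\sqrt{1-y^2})$ on $[-1,1]$. We recall that
$$\int\frac{d\omega(y)}{y-z}=\frac{\mathrm i}{\sqrt{1-z^2}}\quad(\operatorname{Im}z>0),\qquad \mathrm{p.v.}\!\int\frac{d\omega(y)}{y-x}=0\quad(|x|<1).\tag{1.1}$$
Define
$$\Lambda_f(x)=\int\log\frac{\tilde f[x,y]}{\tilde f'(x)}\,\frac{d\omega(y)}{y-x},\qquad \eta_f(s)=-\sin (s)\,\Lambda_f(x).$$
The sign is chosen so that the approximate eigenvalue equation reads $(n+1)s+\eta_f(s)=\pi j$. The simple-loop theory [3, 4] (see also [7]) gives, for every $K$ and uniformly in $j$,
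$$\lambda_j(T_n(f))=f(d_{j,n})+\sum_{k=1}^Kc_k^f(d_{j,n})h^k+O(h^{K+1}),\qquad c_k^f=\frac{(-1)^k}{k!}\big(f'\eta_f^k\big)^{(k-1)}.\tag{1.2}$$
In particular, $c_1^f=(1-x^2)\tilde f'\Lambda_f$.

### 1.2 The Problem and the Literature

Matrix-less eigensolvers [8] recover the functions $c_k^f$ from small matrices and reuse them for large ones. This works because (1.2) involves finitely many functions, none of which depends on $n$.

Bogoya and Serra-Capizzano [6, Theorems 2.1 and 2.2] obtained expansions of this kind for $T_n(f+\beta_ng)$ with $\beta_n=h$ and $\beta_n=h^h$. They also showed [6, Lemma 3.2] that the *superposition defect*
$$\Delta_{j,n}=\lambda_j(T_n(f+g))-\lambda_j(T_n(f))-\lambda_j(T_n(g))$$
has an asymptotic expansion
$$\Delta_{j,n}\sim Q_1(d_{j,n})h+Q_2(d_{j,n})h^2+\cdots.\tag{1.3}$$
Two questions arise.

- For which weights $\beta_n$ does an expansion with finitely many fixed functions exist?
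- How many terms of (1.3) can vanish, on the whole spectrum or on a part of it?

Later work treats three symbols with more general weights [5], series of symbols [11], and Finite Difference symbols [2]. To our knowledge, it provides expansions under sufficient conditions and answers neither question. The closest negative result is that of Barrera, Böttcher, Grudsky, and Maximenko [1]. For $(2-2\cos s)^2$, they show that no expansion of the form (1.2) with $K=4$ and continuous coefficients exists. That obstruction comes from a degenerate minimum, whereas ours occur inside the simple-loop class.

## 2 Main results

Let $f_0,\dots,f_m$ be linearly independent, real, even, $2\pi$-periodic $C^\infty$ functions vanishing at $0$. For $\beta\in\mathbb R^m$ put
$$F_\beta=f_0+\beta^{(1)}f_1+\dots+\beta^{(m)}f_m,\qquad \mathcal U=\{\beta: F_\beta\in\mathrm{SL}\}.$$
The set $\mathcal U$ is open and convex. It contains $[0,\infty)^m$ if all $f_i\in\mathrm{SL}$.

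**Definition 2.1.** Given weights $\beta_n\in\mathcal U$, an *expansion of length $K$* is a representation
$$\lambda_j(T_n(F_{\beta_n}))=F_{\beta_n}(d_{j,n})+\sum_{k=1}^Ka_k(n)\Psi_k(d_{j,n})+E_{j,n},$$
where the $\Psi_k\in C[0,\pi]$ do not depend on $n$ and the real numbers $a_k(n)$ are arbitrary. Its *error* is $\varepsilon_n=\max_j|E_{j,n}|$.

The expansions of [6] have this form, with scales $h^\ell\log^kh$, after adding at most one term with $\Psi_k=g$.

**Theorem 2.1.** *Assume that $m=1$, or that $f_0,\dots,f_m$ are cosine polynomials. Let the weights $\beta_n$ lie in a compact subset of $\mathcal U$. The following are equivalent.*

1. *Some expansion of finite length has error $O(h^{1+\epsilon})$ for some $\epsilon>0$.*
2. *For every $p$, some expansion of finite length has error $O(h^p)$.*
3. *There are a finite set $Z\subset\mathbb R^m$ and $\delta>0$ with $\operatorname{dist}(\beta_n,Z)=O(h^\delta)$.*

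The weights $h$ and $h^h$ correspond to $Z=\{0\}$ and $Z=\{1\}$. For slowly convergent weights we determine the best error at each length.

**Theorem 2.2.** *Let $m=1$ and $\beta_n\to\beta_*\in\mathcal U$. Suppose that $t_n=|\beta_n-\beta_*|$ satisfies $h^\delta=o(t_n)$ for every $\delta>0$. Let $\gamma_0,\gamma_1,\dots$ be the Taylor coefficients of $\beta\mapsto c_1^{F_\beta}$ at $\beta_*$. For each $K\ge0$ there is a least index $\ell_K$ such that $\gamma_0,\dots,\gamma_{\ell_K}$ span a space of dimension $K+1$. Every expansion of length $K$ satisfies*
$$\liminf_{n\to\infty}\frac{\varepsilon_n}{h\,t_n^{\ell_K}}>0,$$
*and some expansion of length $K$ has error $O(ht_n^{\ell_K})$. For all $\beta_*$ outside a countable set, $\ell_K=K$ for every $K$.*

We turn to the second question. A *window* is a closed interval $I\subset[0,\pi]$ of positive length. Let $\operatorname{ord}_I(f,g)$ be the least $k$ such that $Q_k\not\equiv0$ on $I$, or $\infty$ if there is none. When this order $k$ is finite, (1.3) gives
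$$\max_{d_{j,n}\in I}|\Delta_{j,n}|=\big(\max_I|Q_k|+o(1)\big)h^k.$$
Proportional symbols have $\Delta_{j,n}=0$. No other pair comes close to this on any window.

**Theorem 2.3.** *Let $f,g\in\mathrm{SL}$ be non-proportional and let $I$ be a window.*

- (a) *If $I$ contains $0$ or $\pi$, or if both $f$ and $g$ are real-analytic, then $\operatorname{ord}_I(f,g)=1$.*
- (b) *If one of $f,g,f+g$ is real-analytic, then $\operatorname{ord}_I(f,g)\le2$.*
- (c) *In all cases, $\operatorname{ord}_I(f,g)\le4$.*

Cancellation nevertheless occurs, and it can cover any prescribed proportion less than one of the eigenvalues.

**Theorem 2.4.** *For every window $I\subset(0,\pi)$ there exist*

- (a) *$f,g\in\mathrm{SL}$, with $g$ a cosine polynomial, such that $\operatorname{ord}_I(f,g)=2$;*
- (b) *$f,g\in\mathrm{SL}$ such that $\operatorname{ord}_I(f,g)=3$.*

Thus Theorem 2.3(b) is sharp, and the largest finite order on any window $I\subset(0,\pi)$ is $3$ or $4$. We do not decide which.

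## 3 Proof of the main results

We begin with five lemmas. The first is (1.2) with uniformity in the symbol, for which we include a short proof. It glues half-line eigenvectors, a device used for Toeplitz matrices in [12].

**Lemma 3.1.** *The expansion (1.2) holds uniformly for $f$ in any subset of $\mathrm{SL}$ that is compact in $C^\infty$.*

*Proof.* Fix $s\in(0,\pi)$. Write $\log\tilde f[x,-\cos\sigma]=\sum_{k\ge0}l_k\cos k\sigma$ and put $b_+(t)=\exp(\frac12\sum l_kt^k)$. With $t=e^{\mathrm i\sigma}$,
$$f(\sigma)-f(s)=-\frac{1-2t\cos s+t^2}{2t}\,b_+(t)\,b_+(1/t).$$
The identity $\int_0^\pi\frac{\cos k\sigma-\cos ks}{\cos\sigma-\cos s}d\sigma=\pi\frac{\sin ks}{\sin s}$ gives
$$\eta_f(s)=\sum l_k\sin ks=2\arg b_+(e^{\mathrm is}).\tag{3.1}$$

Put $\phi_k=\sin((k+1)s+\eta_f(s)/2)$ for $k\in\mathbb Z$. Let $\psi_k=0$ for $k<0$ and
$$\sum_{k\ge0}\psi_kt^k=\frac{|b_+(e^{\mathrm is})|\sin s}{(1-2t\cos s+t^2)\,b_+(t)}.$$
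If $1/b_+=\sum w_it^i$, then $\psi_k=|b_+(e^{\mathrm is})|\sum_{i\le k}w_i\sin((k+1-i)s)$, while summing over all $i$ gives $\phi_k$. Hence $\psi_k-\phi_k$ decays faster than any power as $k\to+\infty$, uniformly in $s$ and $f$. Convolution with the Fourier coefficients of $f-f(s)$ annihilates $\phi$ and maps $\psi$ to a sequence supported on $k<0$.

For large $n$, the equation $(n+1)s+\eta_f(s)=\pi j$ has a unique solution $s_j\in(0,\pi)$ for each $j=1,\dots,n$. At $s=s_j$ we have $\phi_{n-1-k}=(-1)^{j+1}\phi_k$. Set
$$v_k=\psi_k+(-1)^{j+1}\psi_{n-1-k}-\phi_k.$$
The convolution of $v$ vanishes for $0\le k<n$, and the $\ell^2$ norm of $v$ outside this range is $O(h^p)$ for every $p$. Inside the range, $\|v-\phi\|_2=O(1)$. Also $\|\phi\|_2^2=n/2+O(1)$ there, because $|\sin ns|=|\sin(s+\eta_f(s))|=O(\sin s)$.

Therefore $T_n(f)$ has an eigenvalue within $O(h^p)$ of $f(s_j)$. The $n$ numbers $f(s_j)$ are at least $ch^2$ apart, so this eigenvalue is the $j$th. Taylor expansion in $h$ of $s_j=d_{j,n}-h\eta_f(s_j)$, with Lagrange's inversion formula, gives (1.2). ∎

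Write $c(\beta)=c_1^{F_\beta}$. This map is real-analytic from $\mathcal U$ to $C^k[0,\pi]$ for every $k$.

**Lemma 3.2.** *Assume that $m=1$ or that all $f_i$ are cosine polynomials. For every finite-dimensional $V\subset C[0,\pi]$, the set $\{\beta\in\mathcal U:c(\beta)\in V\}$ has no accumulation point in $\mathcal U$.*

*Proof.* We may replace $V$ by $V\cap C^\infty$.

*The case $m=1$.* If there is an accumulation point, then $c(\mathcal U)\subset V$ by analyticity. Let $f,g$ be two distinct symbols of the form $F_\beta$ with $\beta\in\mathcal U$. Since $c_1^{aF}=ac_1^F$ for $a>0$, we have $c_1^{f+\beta g}\in V$ for all $\beta>0$. Put $r(x,y)=\tilde f[x,y]/\tilde g[x,y]$ and $r_0(x)=r(x,x)$. Then
$$c_1^{f+\beta g}=(1-x^2)\,\tilde g'\,(r_0+\beta)\Big(\Lambda_g+\int\frac{\log(r+\beta)-\log(r_0+\beta)}{y-x}\,d\omega(y)\Big).$$
The right side is holomorphic in $\beta\in\mathbb C\setminus(-\infty,0]$, so its imaginary part lies in $V$ for all such $\beta$.

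As $r_0$ is not constant, we can choose $x_0\in(-1,1)$ with $r_0'(x_0)\ne0$. Put $t=r_0(x_0)$ and $\beta=-t+\mathrm i\epsilon$, and fix $x$ slightly larger than $x_0$. Near $y=x$ the integrand is bounded uniformly in $\epsilon$. Elsewhere its imaginary part is bounded and its real part is $O(\log\frac1\epsilon)$. As $\epsilon\downarrow0$, the imaginary part of the right side therefore tends to
$$\varphi(x)=(1-x^2)\,\tilde g'(x)\,(r_0(x)-t)\int\frac{\theta(r(x,y))-\theta(r_0(x))}{y-x}\,d\omega(y),$$
where $\theta(r)=\pi,\frac\pi2,0$ for $r<t$, $r=t$, $r>t$, respectively. A finite-dimensional function space is closed under pointwise limits. So $\varphi$ agrees, on a right neighborhood of $x_0$, with an element of $V$.

By symmetry, both partial derivatives of $r$ at $(x_0,x_0)$ equal $r_0'(x_0)/2$. Hence, near $x_0$, the function $r(x,\cdot)-t$ changes sign only at a point $y(x)=x_0-(x-x_0)+O((x-x_0)^2)$. The numerator in the last integral is $\pm\pi$ to the left of $y(x)$ and $0$ to its right. Consequently
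$$|\varphi(x)|\asymp(x-x_0)\log\frac1{x-x_0}\qquad(x\downarrow x_0),$$
which is impossible for a smooth function.

*The polynomial case.* Let $F\in\mathrm{SL}$ be a cosine polynomial. Its factor $b_+$ is a polynomial whose coefficients are algebraic in $x$, so $e^{\mathrm i\eta_F}$ is algebraic by (3.1). Thus $c_1^F$, as a function of $x$, continues analytically along every path avoiding some finite set. We may assume that $V$ is spanned by functions $c(\beta)$. One finite set $S$ then serves for all elements of $V$.

We claim that if $c_1^F\in V$, then every zero $x_1\in\mathbb C$ of $\tilde F'$ lies in $S$. Suppose that $x_1\notin S$, and note that $x_1\notin[-1,1]$.

The open set $G=\tilde F^{-1}(\mathbb C\setminus[0,F(\pi)])$ has compact complement. Each of its components maps onto $\mathbb C\setminus[0,F(\pi)]$ and so is unbounded. Hence $G$ is connected. Every point of $\mathbb C$ can be reached from $G$ by a short segment in a generic direction. We can thus join a point of $(-1,1)\setminus S$ to $x_1$ by a polygonal path whose interior lies in $G$ and avoids $S$ and the zeros of $\tilde F'$.

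On the interior of the path, $\tilde F[x,y]\ne0$ for $y\in[-1,1]$. With continued logarithms, the continuation of $\Lambda_F$ is
$$\int\log\tilde F[x,y]\,\frac{d\omega(y)}{y-x}-\log\tilde F'(x)\int\frac{d\omega(y)}{y-x}.$$
The first term is bounded as $x\to x_1$. Indeed, $\int\big|\log|\tilde F(y)-\lambda|\big|\,d\omega(y)$ is locally bounded in $\lambda$, since $\tilde F$ is bi-Lipschitz on $[-1,1]$. Moreover, along a segment the argument of a polynomial changes by at most $\pi$ times its degree.

The last integral does not vanish at $x_1$, so $|\Lambda_F|\asymp\log\frac1{|x-x_1|}$ along the path. But $c_1^F=(1-x^2)\tilde F'\Lambda_F$ continues holomorphically to $x_1$, which makes $\Lambda_F$ meromorphic there. This contradiction proves the claim.

The degree of $\tilde F_\beta'$ is bounded, so the claim leaves finitely many possibilities for it up to a scalar factor. By linear independence, these correspond to finitely many $\beta$. ∎

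When discussing the defect we write $F=f+g$. By (1.2),
$$Q_k=\frac{(-1)^{k-1}}{k!}M_k^{(k-1)},\qquad M_k=f'\eta_f^k+g'\eta_g^k-F'\eta_F^k.\tag{3.2}$$
Put $p(x,y)=\tilde f[x,y]/\tilde F[x,y]$ and $q(x)=p(x,x)$, both with values in $(0,1)$. The relative entropy
$$D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$$
is positive unless $p=q$, where it vanishes to second order.

**Lemma 3.3.** *For non-proportional $f,g\in\mathrm{SL}$,*
$$Q_1(s)=(1-x^2)\tilde F'(x)N(x),\qquad N(x)=\int D\big(q(x)\|p(x,y)\big)\frac{d\omega(y)}{y-x}.$$
*Moreover, $N(-1)>0>N(1)$, and $N'+q'(\Lambda_f-\Lambda_g)>0$ on $[-1,1]$.*

*Proof.* We have
$$Q_1=(1-x^2)\tilde F'\big[q(\Lambda_F-\Lambda_f)+(1-q)(\Lambda_F-\Lambda_g)\big],$$
and the definition of $\Lambda$ turns this into the stated formula.

If $p(x,\cdot)\equiv q(x)$ for a single $x$, then $\tilde f-q(x)\tilde F$ is constant, hence zero, and $f,g$ are proportional. So this never happens. The signs of $N(\pm1)$ follow.

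Finally, $\partial_xp=\frac{\tilde F'(x)}{\tilde F[x,y]}\cdot\frac{p-q}{y-x}$, and differentiating the smooth integrand of $N$ gives
$$N'+q'(\Lambda_f-\Lambda_g)=\int\Big[D(q\|p)+\frac{\tilde F'(x)}{\tilde F[x,y]}\,\frac{(p-q)^2}{p(1-p)}\Big]\frac{d\omega(y)}{(y-x)^2}>0.\qquad∎$$

The next two lemmas will carry identities from a window towards the spectral edge. Let $\mathbb H$ be the open upper half-plane. For $z,\lambda\in\mathbb H$ define, with principal branches,
$$L_f(z,\lambda)=-\mathrm i\sqrt{1-z^2}\int\log\frac{\tilde f(y)-\lambda}{y-z}\,\frac{d\omega(y)}{y-z}.$$
This is holomorphic on $\mathbb H^2$, since $\tilde f(y)-\lambda$ and $y-z$ both lie in the lower half-plane.

**Lemma 3.4.** *Let $f\in\mathrm{SL}$ and $|x_*|<1$. Then $L_f$ has a $C^\infty$ extension to a neighborhood of $(x_*,\tilde f(x_*))$ in $\mathbb C^2$, and for real $x$ near $x_*$,*
$$L_f(x,\tilde f(x))=\log\tilde f'(x)+\mathrm i\,\eta_f(s).$$

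*Proof.* Write $d\omega=\chi(y)dy+d\omega_1$, where $\chi$ is smooth with small support around $x_*$ and $\omega_1$ vanishes near $x_*$. The contribution of $\omega_1$ is holomorphic in a full neighborhood of the point.

Extend $\chi$ and $\tilde f$ almost analytically, that is, smoothly to complex $y$ with $\bar\partial\chi$ and $\bar\partial\tilde f$ vanishing to infinite order on the real axis. Keep the support of $\chi$ in a small disc. In the lower half of this disc, $\tilde f(y)-\lambda$ and $y-z$ have imaginary parts at most $-c|\operatorname{Im}y|$.

By Stokes' formula, the integral against $\chi\,dy$ is a constant times the area integral, over this half-disc, of
$$\bar\partial_y\Big[\frac{\chi(y)}{y-z}\log\frac{\tilde f(y)-\lambda}{y-z}\Big].$$
Each term contains $\bar\partial\chi$ or $\bar\partial\tilde f$, which absorbs any negative power of $|\operatorname{Im}y|$. Thus all derivatives of $L_f$ are bounded on the intersection of $\mathbb H^2$ with a small ball. This set is convex, so Whitney's extension theorem applies.

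For the boundary value, take $z=x+\mathrm i\epsilon$ and $\lambda=\tilde f(x)+\mathrm i\epsilon\tilde f'(x)$. The quotient under the logarithm is $\tilde f'(x)(1+O(|y-x|))$, uniformly in $\epsilon$. Separate $\log\tilde f'(x)$ by means of (1.1) and use dominated convergence. ∎

**Lemma 3.5.** *Let $u=(u_1,u_2)$ be real and smooth near $x_*\in\mathbb R$, with $u_1',u_2'>0$. Let $\Phi$ and $G$ be $C^\infty$ maps from a neighborhood $\mathcal O\subset\mathbb C^3$ of $(x_*,u(x_*))$ to $\mathbb C^2$ and $\mathbb C^3$, respectively, holomorphic in $\mathcal O\cap\mathbb H^3$. Put*
$$\mu(x)=u'(x)-\Phi(x,u(x)),\qquad \nu(x)=G(x,u(x)).$$
*If $|\mu|\le C|\nu|$ near $x_*$ and $\nu=0$ on a left neighborhood of $x_*$, then $\nu=0$ on a full neighborhood of $x_*$.*

*Proof.* Fix a small $\delta>0$ and put $x_0=x_*-\delta$. For $x$ near $x_0$ and small $y\ge0$, solve
$$\partial_yv=\mathrm i\,\Phi(x+\mathrm iy,v),\qquad v|_{y=0}=u(x).$$
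Since $\mu=0$ there, $v=u+\mathrm iyu'+O(y^2)$, so $(x+\mathrm iy,v)\in\mathbb H^3$ for $y>0$. The function $w=\partial_xv-\Phi$ satisfies $\partial_yw=\mathrm i\Phi_vw$ and vanishes at $y=0$. Hence $w=0$, which means that $v$ is holomorphic in $z=x+\mathrm iy$ and $v'=\Phi(z,v)$. The holomorphic function $G(z,v(z))$ has zero boundary values on an interval, so it vanishes identically.

Now fix a small $y>0$ and put
$$E(x)=v(x+\mathrm iy)-u(x)-\mathrm iyu'(x).$$
Continue $v$ by its differential equation from $x_0+\mathrm iy$ towards $x_*+\delta+\mathrm iy$, as long as $|E|\le y^{3/2}$. The point $(z,v)$ stays in $\mathcal O\cap\mathbb H^3$, so $G(z,v)=0$ persists.

By continuity, the differentials of $\Phi$ and $G$ at $(x,u(x))$ are complex linear. Taylor's formula gives, with constants independent of $y$,
$$\nu+\mathrm iy\nu'=O(y^2+|E|),\qquad E'=-\mu-\mathrm iy\mu'+O(y^2+|E|).\tag{3.3}$$

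Let $\nu^*(x)$ and $E^*(x)$ be the maxima of $|\nu|$ and $|E|$ on $[x_0,x]$. A backward difference with step $4y$ shows that
$$y|\nu'|\le\tfrac12\nu^*+Cy^2,\qquad y|\mu'|\le C\nu^*+Cy^2.$$
The first relation in (3.3) now yields $\nu^*\le C(y^2+E^*)$, and then the second yields $|E'|\le C(y^2+E^*)$. Since $E(x_0)=O(y^2)$, Gronwall's inequality gives $E^*=O(y^2)$.

For small $y$ the continuation therefore reaches $x_*+\delta$, and $\nu^*(x_*+\delta)=O(y^2)$. Letting $y\to0$ finishes the proof. ∎

**Proof of Theorem 2.1.** Assume (3). After discarding the points of $Z$ that are not limit points of $\{\beta_n\}$, we have $Z\subset\mathcal U$. Apply Lemma 3.1, and replace each $c_k^{F_{\beta_n}}$ by its Taylor polynomial in $\beta$, of degree at least $p/\delta$, at the point of $Z$ nearest to $\beta_n$. Only finitely many functions of $s$ occur, which gives (2). Clearly (2) implies (1).

For the remaining implication, let $V$ be the span of the $\Psi_k$. Write $\operatorname{dist}_n$ for the distance in the seminorm $\max_j|\varphi(d_{j,n})|$. Lemma 3.1 gives
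$$\operatorname{dist}_n(c(\beta_n),V)\le\varepsilon_n/h+O(h).\tag{3.4}$$
The unit ball of a finite-dimensional subspace of $C[0,\pi]$ is equicontinuous. Applying this to $V+\mathbb R\varphi$, we get
$$\liminf_{n\to\infty}\operatorname{dist}_n(\varphi,V)>0\qquad\text{for every continuous }\varphi\notin V.\tag{3.5}$$

Let $\Pi$ be the orthogonal projection of $L^2(0,\pi)$ onto the orthogonal complement of $V\cap C^\infty$, and put $\varrho(\beta)=\|\Pi c(\beta)\|_2$. The function $\varrho^2$ is real-analytic, and its zeros are isolated by Lemma 3.2. Let $Z$ be a nonempty finite set containing all of its zeros in the given compact set.

Suppose that (1) holds and (3) fails. Along a subsequence, $\beta_n\to\beta_*$ and $h^\delta=o(\operatorname{dist}(\beta_n,Z))$ for every $\delta>0$. We use Łojasiewicz's inequality [10]: near an isolated zero, the modulus of a real-analytic function is at least a positive constant times a power of the distance to that zero. It gives an integer $\ell$ such that
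$$|\beta_n-\beta_*|^{\ell+1}+h^\delta=o(\varrho(\beta_n))\qquad\text{for every }\delta>0.\tag{3.6}$$
If $\varrho(\beta_*)>0$, this holds trivially.

Let $\hat c$ be the Taylor polynomial of $c$ at $\beta_*$ of degree $\ell$. The functions $\Pi\hat c(\beta_n)/\varrho(\beta_n)$ lie in a fixed finite-dimensional space of smooth functions, and their $L^2$ norms tend to $1$. A subsequence converges uniformly to a smooth $\varphi\ne0$ orthogonal to $V\cap C^\infty$. In particular, $\varphi\notin V$. However, (1), (3.4), and (3.6) give $\operatorname{dist}_n(\varphi,V)\to0$ along this subsequence, contradicting (3.5). ∎

**Proof of Theorem 2.2.** By Lemma 3.2 the $\gamma_k$ span an infinite-dimensional space, so $\ell_K$ exists. Taking the $\Psi_k$ to be a basis of the span of $\gamma_0,\dots,\gamma_{\ell_K-1}$ gives the upper bound.

For an arbitrary expansion of length $K$, let $V$ be the span of its functions and let $\ell\le\ell_K$ be the least index with $\gamma_\ell\notin V$. Modulo $V$,
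$$c(\beta_n)=(\beta_n-\beta_*)^\ell\gamma_\ell+O(t_n^{\ell+1}).$$
The lower bound follows from (3.4) and (3.5).

Finally, for each $K$ there are points $s_0,\dots,s_K$ for which the analytic functions $\beta\mapsto c(\beta)(s_i)$ are linearly independent. Their Wronskian has isolated zeros, and $\ell_K=K$ whenever $\beta_*$ is not one of them. ∎

**Proof of Theorem 2.3.** By Lemma 3.3, $Q_1$ is positive just to the right of $0$ and negative just to the left of $\pi$. It is analytic when $f$ and $g$ are. This proves (a).

For (b) and (c), suppose that $Q_1,\dots,Q_k$ vanish on $I$, with $k=2$ and $k=4$, respectively. By (3.2), on $I$,
$$M_1=0,\qquad M_i=P_i\quad(2\le i\le k),\tag{3.7}$$
where $P_i$ is a polynomial in $s$ of degree at most $i-2$. Let $s_*$ be the largest number such that (3.7) holds on $[\min I,s_*]$. Then $0<s_*<\pi$ by Lemma 3.3. We will reach a contradiction by extending (3.7) beyond $s_*$. Put $x_*=-\cos s_*$.

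*Step 1: solving (3.7).* The elimination below is the one familiar from the converse of Abel's theorem; compare [9]. Put $\tau=\eta_f-\eta_g$. The equation $M_1=0$ says that
$$\eta_f=\eta_F+(1-q)\tau,\qquad\eta_g=\eta_F-q\tau.\tag{3.8}$$
Under (3.8), direct expansion gives
$$M_2=F'q(1-q)\tau^2,\qquad M_3=M_2\big(3\eta_F+(1-2q)\tau\big),$$
$$3M_2M_4-2M_3^2=M_2^2(1-q+q^2)\tau^2.$$
The constant $P_2$ is positive. Otherwise $N=0$ and $\Lambda_f=\Lambda_g$ on an interval, contrary to Lemma 3.3.

It follows that, near $s_*$, the system (3.7) is pointwise equivalent to (3.8) together with
$$\tilde F'=A(x,q),\qquad\tau=B(x,q),\qquad\eta_F=H(x,q),\tag{3.9}$$
where $A>0$, $B\ne0$, and $H$ are real-analytic near $(x_*,q(x_*))$. They are obtained as follows, with $B$ given the sign of $\tau(s_*)$.

- For $k=4$, solve the third identity for $\tau$, the second for $\eta_F$, and the first for $F'$.
- For $k=2$ and analytic $F$, take $A=\tilde F'$ and $H=\eta_F$, and solve the first identity for $\tau$.
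- For $k=2$ and analytic $f$, take $A=\tilde f'/q$, solve the first identity for $\tau$, and put $H=\eta_f-(1-q)B$. The case of analytic $g$ is symmetric.

*Step 2: the holomorphic system.* Extend $A,B,H$ holomorphically to complex arguments $(z,\kappa)$ and set
$$W_F=\log A+\mathrm iH,$$
$$W_f=W_F+\log\kappa+\mathrm i(1-\kappa)B,\qquad W_g=W_F+\log(1-\kappa)-\mathrm i\kappa B.$$
For $v\in\mathbb C^2$, abbreviate $L_f=L_f(z,v_1)$, $L_g=L_g(z,v_2)$, and $L_F=L_F(z,v_1+v_2)$.

At the base point, $\partial_\kappa(W_f-W_F)$ has real part $1/q(x_*)\ne0$. The equation $W_f-W_F=L_f-L_F$ therefore defines a smooth function $\kappa(z,v)$ near $(x_*,\tilde f(x_*),\tilde g(x_*))$, holomorphic in $\mathbb H^3$. With this $\kappa$, put
$$u=(\tilde f,\tilde g),\qquad\Phi=(\kappa A,(1-\kappa)A),\qquad G=(L_f-W_f,\ L_g-W_g,\ L_F-W_F).$$
Define $\mu$ and $\nu$ as in Lemma 3.5. To the left of $x_*$, Lemma 3.4 and (3.8)–(3.9) give $\kappa(x,u(x))=q(x)$ and $\nu=0$.

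*Step 3: the bound $|\mu|\le C|\nu|$.* For real $x$, consider
$$\Theta(x,\kappa)=|e^{W_f-W_F}|+|e^{W_g-W_F}|.$$
For real $\kappa$ we have $\Theta=1$ and
$$\frac{\partial\Theta}{\partial\operatorname{Im}\kappa}=-\kappa\,\partial_\kappa\big((1-\kappa)B\big)+(1-\kappa)\,\partial_\kappa(\kappa B)=B\ne0.$$
At the points $(x,u(x))$, Lemma 3.4 gives
$$|e^{L_f-L_F}|+|e^{L_g-L_F}|=\frac{\tilde f'+\tilde g'}{\tilde F'}=1.$$
Hence $\Theta=1+O(|\nu|)$ there, and so $\operatorname{Im}\kappa=O(|\nu|)$. Consequently
$$\tilde f'=|e^{L_f}|=|e^{W_f(x,\operatorname{Re}\kappa)}|+O(|\nu|)=\kappa A+O(|\nu|),$$
and likewise $\tilde g'=(1-\kappa)A+O(|\nu|)$. This is the required bound.

Lemma 3.5 now gives $\nu=0$ near $x_*$. Then $\kappa$ is real, and the real and imaginary parts of $G=0$ give $\kappa=q$, (3.8), and (3.9). Thus (3.7) holds beyond $s_*$, a contradiction. ∎

**Proof of Theorem 2.4.** We make $f$ steep near $\pi$ and $g$ steep near $0$. These parts dominate the phases on $I$, so the required equations can be solved by perturbation.

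*Step 1: a fixed point problem.* Choose $\xi,r>0$ with $\xi+2r<1$, and $\zeta\in C_c^\infty(-\xi,\xi)$ with $0\le\zeta\le1$ and $\zeta(x)=1$ for $s\in I$. Put $J=[-\xi,\xi]$. For a large integer $P$, let
$$e_P(x)=\Big(\frac{2+x}{2+\xi+2r}\Big)^P.$$
On $|x|\le\xi+r$, this polynomial and each of its derivatives tend to zero as $P\to\infty$.

A pair $v=(v_1,v_2)$ of positive smooth functions on $[-1,1]$ defines $f,g\in\mathrm{SL}$ by
$$\tilde f'(x)=v_1(x)+e_P(x),\qquad\tilde g'(x)=v_2(x)+e_P(-x).$$
Put $a=(\Lambda_f-\Lambda_F)/P$ and $b=(\Lambda_F-\Lambda_g)/P$. Then $M_1=0$ wherever $\tilde f'a=\tilde g'b$, and at such points
$$M_2=P^2(1-x^2)^{3/2}(\tilde f'a^2+\tilde g'b^2).$$
We will solve $(\tilde f',\tilde g')=\Gamma(x,a,b)$ for $s\in I$, where, for parts (a) and (b) respectively,
$$\Gamma=(1+e_P(-x))\Big(\frac ba,\,1\Big),\qquad\Gamma=\frac{(1-x^2)^{-3/2}}{a+b}\Big(\frac1a,\,\frac1b\Big).$$
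Both choices give $M_1=0$ on $I$, and the second also gives $M_2=P^2$. It suffices to find a fixed point of
$$\mathcal Tv=(1-\zeta)(1,1)+\zeta\big[\Gamma(x,a,b)-(e_P(x),e_P(-x))\big].$$

On $J$, define the positive increasing function
$$\alpha(x)=\int_{\xi+2r}^1\log\frac{2+y}{2+\xi+2r}\,\frac{d\omega(y)}{y-x}.$$
Let $v^0$ be the expression for $\mathcal Tv$ with $e_P,a,b$ replaced by $0,\alpha(-x),\alpha(x)$. Let $\mathcal B$ consist of the smooth pairs in a closed ball around $v^0$ in the Sobolev space $H^2(-1,1)^2$. We take the ball so small that the components have a common positive lower bound.

*Step 2: estimates.* We claim that, uniformly for $v\in\mathcal B$, as $P\to\infty$,
$$\tfrac1P(\Lambda_f,\Lambda_g,\Lambda_F)\to\big(\alpha(x),\,-\alpha(-x),\,\alpha(x)-\alpha(-x)\big)\quad\text{in }H^2(J).\tag{3.10}$$
We also claim that each of these three functions $\Lambda$ satisfies, for $k\ge3$,
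$$\|\Lambda^{(k)}\|_{L^2(J)}\le C\|v^{(k)}\|_2+C_k\big(1+\|v\|_{C^{k-1,1/4}}\big).\tag{3.11}$$
Here $C$ is independent of $k$ and $P$, while $C_k$ depends only on $k$, $P$, and a bound for $\|v\|_{H^{k-1}}$.

We treat $\Lambda_f$, the other two being handled in the same way. By (1.1),
$$\Lambda_f(x)=\mathrm{p.v.}\!\int\log\tilde f[x,y]\,\frac{d\omega(y)}{y-x}.$$
Split this integral with a cutoff $\chi(y-x)$, where $\chi$ is smooth, even, supported in $[-r,r]$, and equal to $1$ near $0$.

In the far part, $|y-x|$ and $|\tilde f(y)-\tilde f(x)|$ are bounded below independently of $P$. For $k\ge1$, the derivative $\partial_x^k\log\tilde f[x,y]$ is a polynomial in the reciprocals of these differences and in $\tilde f'(x),\dots,\tilde f^{(k)}(x)$, of degree one in the last variable. It is uniformly bounded for $k=1,2$, and bounded by $C_k(1+\|v\|_{C^{k-1}})$ for $k\ge3$. Also,
$$\log\tilde f[x,y]=\log^+e_P(y)+O(\log P)$$
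uniformly in $x\in J$ and $y$. So the far part satisfies both (3.10) and (3.11).

In the near part put $y=x+t$, let $\omega'$ be the density of $\omega$, and write $\overline\varphi(x,t)=\int_0^1\varphi(x+\theta t)\,d\theta$. Then $\tilde f[x,x+t]=\overline{v_1}+\overline{e_P}$, and
$$\partial_x^k\big(\omega'(x+t)\log\tilde f[x,x+t]\big)=\frac{\omega'(x+t)}{\tilde f[x,x+t]}\,\overline{v_1^{(k)}}+R_k(x,t),$$
where the first term is omitted for $k=0$.

For $k\le2$, the $C^{1/4}$ norm of $R_k(x,\cdot)$ is uniformly bounded, since $H^2\subset C^{1,1/2}$. For $k\ge3$, the terms of $R_k$ involve only derivatives of $v$ of order below $k$, and each contains $v^{(k-1)}$ at most once. That norm is then at most $C_k(1+\|v\|_{C^{k-1,1/4}})$. The same bounds hold for $\mathrm{p.v.}\int\chi R_k\,dt/t$.

The coefficient of $\overline{v_1^{(k)}}$ is $\omega'(x)/\tilde f'(x)+O(|t|)$, uniformly in $v$ and $P$. The $O(|t|)$ part contributes at most $C\|v^{(k)}\|_2$ by Minkowski's inequality. So does the main part, because $\varphi\mapsto\mathrm{p.v.}\int\chi(t)\overline\varphi(\cdot,t)\,dt/t$ has the bounded Fourier multiplier
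$$\lambda\mapsto\mathrm i\int_0^1\!\!\int\chi(t)\frac{\sin(\lambda\theta t)}t\,dt\,d\theta.$$
Thus the near part is bounded in $H^2(J)$ independently of $P$ and satisfies (3.11). Both claims follow.

*Step 3: the fixed point.* By (3.10), for large $P$ the functions $a,b$ are bounded and bounded away from zero on $J$, and $\mathcal T\mathcal B\subset\mathcal B$. For $k\ge3$, the chain rule gives
$$(\mathcal Tv)^{(k)}=\zeta\,\big(\Gamma_a\,a^{(k)}+\Gamma_b\,b^{(k)}\big)+\text{lower terms}.$$
The lower terms are bounded in $L^2$ in terms of $P$ and the $H^{k-1}(J)$ norms of $a,b$, hence by $C_k$. Therefore
$$\|(\mathcal Tv)^{(k)}\|_2\le\frac{C'}P\|v^{(k)}\|_2+C_k\big(1+\|v\|_{C^{k-1,1/4}}\big),$$
with $C'$ independent of $k$ and $P$.

Fix a large $P\ge4C'$. Since $H^k$ embeds compactly in $C^{k-1,1/4}$, we have $\|v\|_{C^{k-1,1/4}}\le\epsilon\|v^{(k)}\|_2+C_{k,\epsilon}\|v\|_2$ for every $\epsilon>0$. It follows that
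$$\|(\mathcal Tv)^{(k)}\|_2\le\tfrac12\|v^{(k)}\|_2+C_k.$$
We can thus choose $K_3,K_4,\dots$ successively so that
$$\{v\in\mathcal B:\ \|v^{(k)}\|_2\le K_k\text{ for all }k\ge3\}$$
contains $v^0$ and is invariant under $\mathcal T$. This set is convex and compact in $C^\infty$, and $\mathcal T$ is continuous on it. The Schauder–Tychonoff theorem gives a fixed point.

*Step 4: the exact orders.* Since $a>0$, the symbols are not proportional. In (a), the fixed point has $v_2=1$, so $g$ is a cosine polynomial. The order is at least $2$, and it equals $2$ by Theorem 2.3(b).

In (b), $Q_1=Q_2=0$ on $I$, and the identities following (3.8) give $M_3=P^2(\eta_f+\eta_g+\eta_F)$ there. By (3.10), $M_3/P^3$ tends uniformly to $-2\sin(s)(\alpha(x)-\alpha(-x))$. This limit is not identically zero, vanishes at $s=\pi/2$, and continues analytically to a bounded function on the line $\pi/2+\mathrm i\mathbb R$. So it is not affine on $I$. For large $P$, $M_3$ is not affine on $I$ either, and $Q_3\not\equiv0$ there. ∎

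## 4 An explicit example

We compute the exponents of Theorem 2.2 at $\beta_*=0$ for the test pair of [6, Section 4],
$$f(s)=\frac{(1+\rho)^2}2\cdot\frac{1-\cos s}{1-2\rho\cos s+\rho^2},\qquad g(s)=2-2\cos s,\qquad0<\rho<1.$$
Put $w(x)=1+\rho^2+2\rho x$ and $\theta=(1-\rho^2)^2/4$. For $F_\beta=f+\beta g$,
$$\tilde F_\beta[x,y]=\frac{2\theta}{w(x)w(y)}\Big(1+\frac\beta\theta\,w(x)w(y)\Big).$$
Hence $\Lambda_{F_\beta}=\sum_{k\ge0}u_k\beta^k$ for small $\beta$, where $u_0=\Lambda_f$ and
$$u_k(x)=\frac{(-1)^{k-1}}{k\theta^k}\,w(x)^k\int\frac{w(y)^k-w(x)^k}{y-x}\,d\omega(y)\qquad(k\ge1).$$
For $k\ge1$, this is a polynomial with leading term $\frac{(-1)^{k-1}}k(4\rho^2/\theta)^kx^{2k-1}$. With $u_{-1}=0$, we obtain
$$\gamma_k=2(1-x^2)\big(\theta w^{-2}u_k+u_{k-1}\big).$$

For $k\ge2$, the last factor is a polynomial of exact degree $2k-3$, because $\frac1k\ne\frac1{k-1}$. On the other hand, $u_0$ is not rational, since $\eta_f(s)=2\arctan\frac{\rho\sin s}{1-\rho\cos s}$ has logarithmic singularities in the complex plane. A linear relation among the $\gamma_k$ can therefore involve neither $\gamma_0$ nor $\gamma_1$, and the degrees exclude the others. So $\ell_K=K$ for all $K$.

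Consider now the average of the powers of the weight $h^h$,
$$\beta_n=h\sum_{k=0}^nh^{kh}=\frac{h(1-h)}{1-h^h}\sim\frac1{\log n}.$$
For each fixed $k$, the weight $h^{kh}$ admits expansions of every order, by Theorem 2.1. For the average, the best error of an expansion of length $K$ has exact order $h/\log^Kn$. Each additional term gains only one logarithm.

## 5 Conclusions, Perspectives, and Open Problems

For two non-proportional smooth simple-loop symbols, finite expansions of every order exist for the weights $h$ and $h^h$ because these weights converge at a polynomial rate. Among bounded nonnegative weights, polynomial approach to a finite set is also necessary. This lower bound concerns a fixed number of coefficient functions. It does not exclude methods whose coefficient functions, or their number, vary with $n$.

For the same symbols, the first correction $Q_1$ never vanishes on the whole spectrum. On any window away from the edges the first two corrections can vanish, while the first four cannot.

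Two problems remain open:

- whether $\operatorname{ord}_I(f,g)=4$ occurs;
- whether Theorem 2.1 holds for $m\ge2$ and arbitrary smooth symbols, for which only Lemma 3.2 would have to be extended.
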